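# The Optimal Trade-off Between Tracking and Goal-Obfuscation for Linear Agents, Within a Constant at All Times

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that stays close to a goal-dependent reference reveals information about its goal. This article determines how much it must reveal. The agent is a linear time-varying system, in continuous or sampled time, observed in white Gaussian noise. Its reference is affine in an $m$-dimensional intent with a bounded prior density. Its tracking error and corrective input obey intent-independent symmetric convex constraints at each instant, and half of this allowance is assumed to suffice for disturbance rejection.

The least possible leakage at time $t$ is shown to be the log-volume ratio of the intent set to an explicit convex body $D_t$. The additive error depends only on the dimensions and the density bound. One controller attains this value at all times simultaneously. It adds to the reference a random signal that depends neither on the intent nor on the observer's belief.

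For a fully actuated agent, the result yields a necessary and sufficient integral test for the tracking envelopes that permit bounded leakage. For arbitrary nonlinear references, with an undisturbed fully actuated agent and finitely many samples, access to the observer's belief at most halves the optimal leakage. The factor two is sharp over all dimensions.

## 1. Introduction

Goal-directed motion is legible [3], and a particle filter can quickly recover the goal of a stabilized agent [2]. Wang, Guralnik and Dixon [1] asked how an agent can delay this inference while keeping its tracking error inside an envelope $\varrho(t)$. They control the belief of one particle filter using a probabilistic barrier function. Their guarantee is a sufficient condition, and its confidence decays geometrically with the horizon.

Three questions are left open in [1]: whether practical stability makes obfuscation infeasible, how fast the envelope must grow to permit it, and what happens in continuous time or with richer dynamics. How the agent could learn the adversary's belief is also left aside. The present article treats these questions with the particle filter replaced by the best adversary that knows the controller.

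The closest earlier results concern other settings. Tsitsiklis and Xu [4] trade delay against predictability on graphs. Farokhi and Sandberg [5] minimize Fisher information over constrained additive noise. Liao et al. [6] characterize the optimal single release under a hard distortion constraint, and Pääkkönen [7] finds an optimal additive mask for one scalar release. Taylor et al. [8] optimize each release given the earlier ones. Near-optimality at several resolutions at once is known for mean-square source coding [9], and gradual removal of noise is used in differential privacy [10].

In the tracking problem, a maneuver that hides the goal until one time must be prepared earlier and undone later. The maneuvers for infinitely many horizons therefore compete for the same envelope and the same actuators.

**Contributions.** First, the optimal leakage is determined within an additive constant for linear agents with affine references and pointwise symmetric convex constraints (Theorem 1 and Corollary 1, under the assumptions of Section 3). The constant does not depend on the horizon, the system matrices, the constraints or the noise level. The lower bound covers controllers with full access to the adversary's belief, while the matching controller uses none. The lower bound adapts the duality argument for affine estimators [11, 12]. The main new step shows that all horizons can share the constraints at a cost depending only on dimension.

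Second, for a fully actuated agent, an integral test identifies the envelopes that permit bounded leakage (Corollary 2). For the straight-line references of [1] in $\mathbb R^n$ and $\varrho(t)\asymp t^\alpha$, the optimal leakage about the reference velocity is $n\min\{3/2,(1-\alpha)_+\}\log t+O(1)$. Linear growth is thus the threshold, and bounded tracking error forces disclosure of that velocity.

Third, arbitrary nonlinear references are treated at a fixed horizon, for a sampled, undisturbed, fully actuated agent (Theorem 2). The optimal leakage is bracketed explicitly, and belief feedback reduces it by at most a factor of two. This parallels the classical fact that feedback at most doubles Gaussian capacity [14].

## 2. Background

Logarithms are natural. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the volume of a set, and $\mathbb B$ is the unit ball. "Symmetric" means symmetric about the origin. The norm with unit ball $D$ is written $\|\cdot\|_D$.

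### 2.1 Gaussian observations

Time ranges over $[0,\infty)$ or over $\Delta t\,\mathbb Z_{\ge0}$. A signal $h$ is observed through
$$dy=h\,dt+\sigma\,dw\qquad\text{or}\qquad y_k=h(k\Delta t)+\sigma\xi_k,\quad k\ge1,$$
where $w$ is a standard Brownian motion and the $\xi_k$ are independent standard normal vectors. Let $\nu$ be $\sigma^{-2}$ times Lebesgue measure or counting measure, respectively. Let $\mathcal H_t\triangleq L^2((0,t],\nu)$, with norm $\|\cdot\|_t$.

For $g\in\mathcal H_t$, the data $Y^t$ collected up to time $t$ provide the statistic
$$Y(g)=\langle g,h\rangle_t+W(g),\qquad W(g)\sim\mathcal N(0,\|g\|_t^2).$$
For deterministic $h$, the data have density $\exp(Y(h)-\tfrac12\|h\|_t^2)$ with respect to pure noise. Their law is continuous in total variation as a function of $h\in\mathcal H_t$.

### 2.2 Standard facts

**(F1) Anderson's inequality [15].** If $P$ and $B$ are symmetric and convex, then $|P\cap(c+B)|\le|P\cap B|$ for all $c$.

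**(F2) Maximal bases.** Let $b_1,\dots,b_m$ maximize $|\det(b_1,\dots,b_m)|$ in a symmetric convex body $D\subset\mathbb R^m$. By Cramer's rule, the coordinate functionals of this basis are bounded by $1$ on $D$. Hence $|D|\le2^m|\det(b_1,\dots,b_m)|$.

The next three facts are used only in Theorem 2.

**(F3) Information in white noise [16].** Let $dy=h\,ds+dw$ on $[0,T]$, where $h_s$ is a function of the past $y^s$ and of a pair $(\theta,R)$ independent of $w$. If $\mathbb E\int_0^T|h_s|^2ds<\infty$, then
$$I(\theta;y)=\tfrac12\,\mathbb E\int_0^T\big|\mathbb E[h_s\mid\theta,y^s]-\mathbb E[h_s\mid y^s]\big|^2ds.$$
This is the difference of the formulas in [16] for $I(\theta,R;y)$ and $I(R;y\mid\theta)$.

**(F4) Affinity bound [17].** If $\theta'$ is an independent copy of $\theta$ and the data have conditional density $p_\theta$, then $I(\theta;y)\ge-\mathbb E_\theta\log\mathbb E_{\theta'}\int\sqrt{p_\theta p_{\theta'}}$.

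**(F5) Conditional entropy power [18].** For $X$ in $\mathbb R^n$ with conditional differential entropy $\mathsf h(X\mid V)$, put $\mathsf N(X\mid V)\triangleq\exp(\tfrac2n\mathsf h(X\mid V)-1)/(2\pi)$. If $\xi$ is standard normal and independent of $(X,V)$, then $\mathsf N(X+\xi\mid V)\ge\mathsf N(X\mid V)+1$.

## 3. Problem Formulation

The agent has state $x\in\mathbb R^n$, input $u$ and disturbance $d$, with dynamics
$$\dot x=F(t)x+G(t)(u+d)\qquad\text{or}\qquad x(t+\Delta t)=F(t)x+G(t)(u+d).\tag{1}$$
The adversary observes the signal $H(t)x(t)$ as in Section 2.1. The intent $\theta^*$ lies in a symmetric convex body $\Theta\subset\mathbb R^m$ and has a prior density bounded by $\kappa/|\Theta|$.

For each $\theta$, a reference $(x_\theta,u_\theta)$ solves the undisturbed dynamics from the agent's fixed initial state, and
$$H(t)x_\theta(t)=h_0(t)+A(t)\theta.$$
The functions $F,G,H,A,h_0$ are measurable and locally bounded. The tracking error $e\triangleq x-x_{\theta^*}$ and the net corrective input $\tilde u\triangleq u+d-u_{\theta^*}$ solve the undisturbed dynamics with $e(0)=0$. They must satisfy
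$$(e(t),\tilde u(t))\in\mathcal K(t)\quad\text{for almost all }t.\tag{2}$$
In sampled time, this means at every sampling time. Condition (2) can express a tracking envelope, limits on the correction, or both.

**Assumption 1.** The sets $\mathcal K(t)$ are nonempty, closed, convex, symmetric, locally uniformly bounded, and independent of the intent.

**Assumption 2.** The disturbance is independent of the intent, the observation noise and the agent's random choices. Some causal error feedback, independent of the intent, keeps $(e,\tilde u)$ in $\frac12\mathcal K(t)$.

Assumption 2 holds automatically when $d=0$.

A controller is *admissible* if it enforces (2) almost surely. It may use the intent, the state, private randomness and all past measurements of the adversary. In particular, it may use the adversary's belief. The adversary knows the controller but not its random choices.

Let $\mathcal E$ be the set of solutions $(e,\tilde u)$ of the undisturbed dynamics that start at $e(0)=0$ and satisfy (2) forever. Elements of $\mathcal E$ are denoted by their first component. Give $\mathcal E$ the topology of weak $L^2$ convergence of $\tilde u$ on bounded intervals. Since $\mathcal E$ is convex, strongly closed and locally bounded, it is compact and metrizable. Convergence in $\mathcal E$ implies locally uniform convergence of $e$.

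A *dither controller* draws $(e^\circ,\tilde u^\circ)$ once from a fixed law on $\frac12\mathcal E$, independently of $\theta^*$. It applies $u_{\theta^*}+\tilde u^\circ$, plus the feedback of Assumption 2 acting on $x-x_{\theta^*}-e^\circ$. By linearity $e=e^\circ+\zeta$, where $\zeta$ depends only on $d$. Such a controller is admissible.

Define the *ambiguity body* and its log-volume ratio by
$$D_t\triangleq\{v\in\Theta:\ \|Av-He\|_t\le1\text{ for some }e\in\mathcal E\},\qquad\Lambda(t)\triangleq\log\frac{|\Theta|}{|D_t|}.\tag{3}$$
Thus $D_t$ consists of the changes of intent that an admissible error can imitate until time $t$, to within the noise level. Such an error is called a *mask* for $v$. The sets $D_t$ are symmetric convex bodies and decrease with $t$.

## 4. Optimal Information Safety Bounds

This section shows that $D_t$ describes the adversary's uncertainty when both sides act optimally.

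### 4.1 Inference Bound

**Lemma 1.** For every $t$ there is an estimator $\hat\theta_t$, affine in $Y^t$, such that under every admissible controller
$$\mathbb E\exp\big(\|\hat\theta_t-\theta^*\|_{D_t}/m\big)\le9.$$

*Proof.* Let $\mathcal B$ be the unit ball of $\mathcal H_t$. The set $\mathcal W\triangleq\Theta\times(H\mathcal E+\mathcal B)$ is a symmetric convex neighborhood of zero in $\mathbb R^m\times\mathcal H_t$, and $D_t=\{v:(v,Av)\in\mathcal W\}$.

Take a maximal basis $(b_i)$ of $D_t$, with coordinate functionals $f_i$. By (F2) and the Hahn–Banach theorem,
$$f_i(v)=c_i\cdot v+\langle g_i,Av\rangle_t$$
for some functional $(c_i,g_i)$ bounded by $1$ on $\mathcal W$. In particular $\|g_i\|_t\le1$.

Put $\hat f_i\triangleq Y(g_i)-\langle g_i,h_0\rangle_t$ and $\hat\theta_t\triangleq\sum_i\hat f_ib_i$. Since $(-\theta^*,He)\in\mathcal W$,
$$|\hat f_i-f_i(\theta^*)|=\big|-c_i\cdot\theta^*+\langle g_i,He\rangle_t+W(g_i)\big|\le1+|W(g_i)|.$$
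Hence $\|\hat\theta_t-\theta^*\|_{D_t}\le\sum_i(1+|W(g_i)|)$. Convexity of the exponential gives the bound $2\exp(3/2)<9$. ∎

### 4.2 Obfuscation Bound at One Time

**Lemma 2.** Let the prior be uniform. Let $\phi_l$ be finitely many error trajectories such that $\sum_lc_l\phi_l\in\frac12\mathcal E$ whenever all $|c_l|\le1$. Use the dither $e^\circ=\sum_lU_l\phi_l$, with the $U_l$ independent and uniform on $[-1,1]$.

Suppose that, for a set $J$ of $m$ indices, there is a basis $(v_l)_{l\in J}$ of $\mathbb R^m$ with
$$P\triangleq\sum_{l\in J}[-v_l,v_l]\subseteq D_t,\qquad\sum_{l\in J}\|Av_l-H\phi_l\|_t\le\tfrac12.$$
Then every randomized estimator $\hat\theta$ based on $Y^t$ and every symmetric convex set $B$ satisfy
$$\mathbb P[\hat\theta-\theta^*\in B]\le3\cdot2^m\,|B\cap D_t|/|P|.$$

*Proof.* Put $r_l\triangleq Av_l-H\phi_l$ and $Z\triangleq\theta^*+\sum_{l\in J}U_lv_l$. The observed signal equals
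$$h_0+AZ+H\zeta+\sum_{l\notin J}U_lH\phi_l-\sum_{l\in J}U_lr_l.$$
Reveal $Z$, $\zeta$ and $(U_l)_{l\notin J}$ to the adversary. Apart from independent randomness, its data then reduce to $Z$ and a noisy observation $Y'$ of $-\sum_{l\in J}U_lr_l$.

Given the $U_l$, the density of $Y'$ with respect to pure noise is at most $M\triangleq\exp\sum_{l\in J}|Y'(r_l)|$. By convexity, the mean of $M$ under pure noise is at most $2\exp(1/8)<3$. The joint density of $(\theta^*,Z,Y')$ is at most
$$\frac{\mathbf 1\{\theta\in\Theta,\ z-\theta\in P\}\,M}{|\Theta|\,|P|}.$$
Integrate over $\theta\in\hat\theta+B$ using (F1), then over $z\in\Theta+P\subseteq2\Theta$, and then over $Y'$. The result is at most $3\cdot2^m|P\cap B|/|P|$. ∎

### 4.3 Sharing the Constraints Between Horizons

It remains to find one family of masks to which Lemma 2 applies at every time. Giving each horizon its own share of $\mathcal K$ would cause an unbounded loss. Instead, masks are cut and rejoined wherever their states agree.

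A *chain* with stages $1,\dots,K$ consists of:

- finite-dimensional spaces $Z_k$ of *steps* and $S_k$ of *states*;
- linear maps sending a step $z\in Z_k$ to its final state $z^+\in S_k$ and, except at the first stage, to its initial state $z^-\in S_{k-1}$;
- a norm $N$ on $\bigoplus_kZ_k$ such that $N((c_kz_k)_k)\le N(z)$ whenever all $|c_k|\le1$.

Omitted steps are read as zero, and $N_k(z)\triangleq N(z_1,\dots,z_k)$. A *history* ending at stage $\tau$ is a sequence $(z_1,\dots,z_\tau)$ of matching steps, meaning that $z_k^-=z_{k-1}^+$. Every state $x\in S_k$ is required to be the final state of some history, and $|x|_k$ denotes the least norm of such a history.

The *width* of the chain is $\max_k\dim S_k$. The *load* of a finite family of histories $\psi_l$, ending at stages $\tau_l$, is
$$\max_k\sum_{l:\,\tau_l\ge k}N_k(\psi_l).$$

The chain is of *max type* if $N(z)=\max_kN(z_k)$. It is *regular* if $|z_k^+|_k\le N(z)$ for all $z$ and $k$. Replacing $N(z)$ by $\max\{N(z),\max_k|z_k^+|_k\}$ makes any chain regular. This replacement preserves max type and the norms of all histories.

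For a regular chain $\mathcal C$ and an interval $[s,s']$ of stages, the *subchain* $\mathcal C'$ has stages $s,\dots,s'$. Its first step space is $S_s$, with $z^+=z$, and its norm is
$$N'(z)\triangleq\max\{|z_s|_s,\ N(z_{s+1},\dots,z_{s'})\}.$$
Histories of $\mathcal C$ restrict to histories of $\mathcal C'$ with no larger norm. Therefore state norms do not increase, $\mathcal C'$ is regular, and max type is inherited. The same holds if the state spaces are then replaced by quotients, with the steps and the norm unchanged.

The next lemma divides time into intervals, each of which carries a nearly conserved quantity that can be split off. It resembles the interval decomposition of zigzag modules [13], with control of norms added.

**Lemma 3 (Splitting).** The stages of a regular chain $\mathcal C$ can be partitioned into intervals, called *epochs*, with the following properties.

(i) Suppose each epoch's subchain is given a family of histories of load at most $\beta$. These histories extend backward to histories of $\mathcal C$ with total load at most $25\beta$.

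(ii) Consider an epoch $[s,s']$ that is not a single stage with $S_s=\{0\}$. Its subchain $\mathcal C'$ has a history $w$ ending at $s'$, with $N'(w)\le1$, and functionals $f_k$ on $S_k$ such that
$$f_k(w_k^+)\ge\tfrac34,\qquad|f_k(x)|\le2|x|_k,\qquad\sum_k|\ell_k(z_k)|\le2N'(z)\tag{4}$$
for all states $x$ and all sequences of steps $z$. Here $\ell_s\triangleq f_s$, and $\ell_k(z_k)\triangleq f_k(z_k^+)-f_{k-1}(z_k^-)$ for $k>s$.

(iii) Let $\mathcal C''$ be obtained from this $\mathcal C'$ by replacing each $S_k$ with $S_k/\mathbb Rw_k^+$. Every history $z$ of $\mathcal C''$ lifts to a history $\tilde z$ of $\mathcal C'$ with the same states modulo $w_k^+$, and $N_k'(\tilde z)\le9N_k'(z)$ for all $k$.

*Proof.* Put $s_1\triangleq1$. Given $s=s_i$, let $s_{i+1}$ be the first $k>s$ that passes the following test: every $x\in S_k$ can be reached from some $x_0\in S_s$ by matching steps with
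$$|x_0|_s\le\tfrac12|x|_k,\qquad N(z_{s+1},\dots,z_k)\le4|x|_k.$$
The epochs start at the stages $s_i$, and the last one ends at $K$.

(i) Let $x\in S_{s_i}$. Apply the test repeatedly backward, and finish with a first step of least norm. This gives a history $z$ with final state $x$ such that
$$N_{s_j}(z)\le8\cdot2^{j-i}|x|_{s_i}\qquad(j\le i).$$
Use such histories to extend the given families. The initial states in each family have norms summing to at most $\beta$. At a stage in epoch $j$, the family of that epoch therefore contributes at most $9\beta$. The family of a later epoch $i$ contributes at most $8\cdot2^{j+1-i}\beta$, and earlier families have ended. The total is at most $25\beta$.

(ii) On the subchain, put
$$N^*(z)\triangleq\max\{2|z_s|_s,\ \tfrac14N(z_{s+1},\dots,z_{s'})\}.$$
There is $x\in S_{s'}$ with $|x|_{s'}=1$ such that every history of $\mathcal C'$ with final state $x$ has $N^*>1$. For $s'>s$ this holds because $s'$ fails the test, and for $s'=s$ any unit vector works.

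By separation, some functional $f_{s'}$ satisfies $f_{s'}(x)=1$ and $|f_{s'}(z_{s'}^+)|\le N^*(z)$ on histories ending at $s'$. Extend $z\mapsto f_{s'}(z_{s'}^+)$ by Hahn–Banach to a functional $\sum_k\ell_k(z_k)$ on all sequences of steps. Changing the signs of steps gives
$$\sum_k|\ell_k(z_k)|\le N^*(z)\le2N'(z).\tag{5}$$

The functional $\sum_k\ell_k(z_k)-f_{s'}(z_{s'}^+)$ vanishes whenever all the differences $z_k^+-z_{k+1}^-$ vanish. It thus equals $\sum_{k<s'}f_k(z_k^+-z_{k+1}^-)$ for some functionals $f_k$, which gives the stated form of $\ell_k$. Along every history of $\mathcal C'$, telescoping yields
$$f_k(z_k^+)=\sum_{j\le k}\ell_j(z_j).\tag{6}$$
Hence $|f_k|\le2|\cdot|_k$.

Let $w$ be the restriction of a least-norm history of $\mathcal C$ with final state $x$. Applying (5) to $w$ with its first step set to zero gives $\sum_{k>s}|\ell_k(w_k)|\le\frac14$. Since $f_{s'}(w_{s'}^+)=1$, it follows that $f_k(w_k^+)\ge\frac34$.

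(iii) The mismatch $z_k^--z_{k-1}^+$ is a multiple of $w_{k-1}^+=w_k^-$. Scalars $\eta_k$, with $\eta_s=0$, can therefore be chosen successively so that $\tilde z_k\triangleq z_k+\eta_kw_k$ is a history of $\mathcal C'$. By (6),
$$\eta_jf_j(w_j^+)=-f_j(z_j^+)+\sum_{i\le j}\ell_i(z_i)+\sum_{s<i\le j}\eta_i\ell_i(w_i).$$
Let $\bar\eta\triangleq\max_{j\le k}|\eta_j|$. Regularity of $\mathcal C$ and (4) give $\frac34\bar\eta\le4N_k'(z)+\frac14\bar\eta$. Thus $\bar\eta\le8N_k'(z)$, and $N_k'(\tilde z)\le N_k'(z)+\bar\eta\le9N_k'(z)$. ∎

The next two lemmas are proved by induction on the width, which drops on passing to $\mathcal C''$. Epochs consisting of one stage with zero state space need only zero histories and are ignored.

**Lemma 4 (Spanning).** A regular chain of width at most $p$ has a finite family of histories $\psi_l$, of load at most $1$, such that every $x\in S_k$ can be written as
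$$x=\sum_{l:\,\tau_l\ge k}c_l\psi_{l,k}^+,\qquad\sum_l|c_l|\le10^{4p}|x|_k.$$

*Proof.* For $p=0$ take the empty family. For $p\ge1$, apply the induction hypothesis to $\mathcal C''$ in each epoch, lift the family, and add $w$. The resulting family has load at most $10$.

For $k$ in the epoch and $x\in S_k$, one has $x=\sum_lc_l\tilde\psi_{l,k}^++cw_k^+$, with $\sum_l|c_l|\le10^{4(p-1)}|x|_k$. Applying $f_k$ and using (4) and (6),
$$\tfrac34|c|\le2|x|_k+18\sum_l|c_l|.$$
The absolute values of the coefficients therefore sum to at most $28\cdot10^{4(p-1)}|x|_k$. By Lemma 3(i), the families of all epochs extend to one family of load at most $250$. Divide it by $250$, and note that $250\cdot28<10^4$. ∎

**Lemma 5 (Completion).** Consider a regular chain of max type and width at most $p$. Let $y_l$ be finitely many paths. Each starts at a state $y_l(\tau_l)\in S_{\tau_l}$ and continues to the last stage by matching steps $y_{l,k}$, with final states $y_l(k)$. Suppose that for all $k$,
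$$\sum_{l:\,\tau_l\le k}|y_l(k)|_k\le1,\qquad\sum_{l:\,\tau_l<k}N(y_{l,k})\le1.$$
Then there are histories $\chi_l$, ending at stage $\tau_l$ in the state $y_l(\tau_l)$, with load at most $10^{4p}-1$.

*Proof.* For $p=0$ take zero histories. For $p\ge1$, put $\beta\triangleq10^{4(p-1)}-1$ and consider the paths starting in one epoch $[s,s']$. Truncated at $s'$, they satisfy the hypotheses in $\mathcal C''$. Induction and lifting give histories $\tilde\chi_l$ of $\mathcal C'$, of load at most $9\beta$, with
$$y_l(\tau_l)=\tilde\chi_{l,\tau_l}^++c_lw_{\tau_l}^+.$$

Since the chain is of max type, (4) says that the dual norms of the $\ell_k$ sum to at most $2$. By (6),
$$\sum_l|f_{\tau_l}(\tilde\chi_{l,\tau_l}^+)|\le\sum_k\sum_l|\ell_k(\tilde\chi_{l,k})|\le18\beta.$$
Telescoping along $y_l$ to the end of the epoch gives
$$\sum_l|f_{\tau_l}(y_l(\tau_l))|\le\sum_l|f_{s'}(y_l(s'))|+\sum_k\sum_l|\ell_k(y_{l,k})|\le4.$$
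Hence $\sum_l|c_l|\le24\beta+6$. The histories $\tilde\chi_l+c_lw$, truncated at $\tau_l$, have the required final states and load at most $33\beta+6$. Lemma 3(i) gives a total load of at most $825\beta+150\le10^{4p}-1$. ∎

### 4.4 Composite Bound

**Theorem 1 (Optimal trade-off).** In the setting of Section 3, let Assumptions 1 and 2 hold and put $C\triangleq20m(m+n)$.

(a) There is a dither controller such that, for every time $t$, every randomized estimator $\hat\theta$ based on $Y^t$, and every symmetric convex set $B$,
$$\mathbb P[\hat\theta-\theta^*\in B]\le\kappa\exp(C)\,\frac{|B\cap D_t|}{|D_t|}.\tag{7}$$

(b) There are affine estimators $\hat\theta_t$ such that, for every admissible controller and every $t$,
$$\mathbb E\exp\big(\|\hat\theta_t-\theta^*\|_{D_t}/m\big)\le9.$$

*Proof.* Part (b) is Lemma 1. For (a), a change of prior multiplies probabilities by at most $\kappa$, so assume the prior is uniform. First fix a finite horizon $T>0$.

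**Step 1: discretization.** Choose $0=t_0<t_1<\dots<t_K=T$ such that each $t\le T$ has some $k\ge1$ with $t_k\ge t$ and $\frac12D_t\subseteq D_{t_k}$. In sampled time, take all sampling times. In continuous time a fine mesh works, because $Av-He$ is uniformly bounded on $[0,T]$. Put $t_{K+1}\triangleq\infty$.

For $1\le k\le K$, choose a maximal basis $(b_{k,i})_i$ of $D_{t_k}$ and masks $e_{k,i}\in\mathcal E$ as in (3). Let $\mathcal V$ be the finite-dimensional span of the pairs $(b_{k,i},e_{k,i})$. For a piece of trajectory between $t_{k-1}$ and $t_k$, let $g_k$ be the least $c\ge0$ such that $(e,\tilde u)\in c\mathcal K$ almost everywhere on $[t_{k-1},t_k)$. This is a norm on the pieces coming from $\mathcal V$.

**Step 2: two chains.** The *backward chain* traverses the intervals in the order $K+1,K,\dots,2$. Its steps are the pieces of the error trajectories in $\mathcal V$, its states are the values $e(t_k)$, and its norm is $\max_kg_k$. It is of max type and has width at most $n$. Its state norm $|e(t_k)|^{\leftarrow}$ measures the cost of continuing forever from $e(t_k)$.

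The *forward chain* traverses the intervals $1,\dots,K$. Its steps are the pieces of the pairs $(v,e)\in\mathcal V$, and its states are the values $(v,e(t_k))$. It has width at most $m+n$. For steps $z_k=(v^k,e^k)$, its norm $N(z)$ is the larger of
$$\max_k\max\big\{\|v^k\|_\Theta,\ g_k(e^k),\ |e^k(t_k)|^{\leftarrow}\big\}\quad\text{and}\quad\Big(\sum_k\int_{(t_{k-1},t_k]}|Av^k-He^k|^2d\nu\Big)^{1/2}.$$
Make both chains regular. In either chain, matching steps concatenate to a solution of the error dynamics.

**Step 3: constructing the masks.** Lemma 4, applied to the forward chain, gives histories $\psi_l=(v_l,e_l)$ on $[0,t_{\tau_l}]$ of load at most $1$. The pair $(b_{k,i},e_{k,i})$, truncated at $t_k$, is a history of norm at most $1$. Therefore
$$b_{k,i}=\sum_{l:\,\tau_l\ge k}c_lv_l,\qquad\sum_l|c_l|\le10^{4(m+n)}.$$
By multilinearity, some set $J_k$ of $m$ indices with $\tau_l\ge k$ satisfies
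$$|\det(v_l)_{l\in J_k}|\ge10^{-4m(m+n)}|\det(b_{k,i})_i|.\tag{8}$$

**Step 4: completing the masks.** Read from $t_{\tau_l}$ back to $t_1$, each $e_l$ is a path in the backward chain. The number $N_k(\psi_l)$ bounds $g_k(e_l)$ and all the state norms $|e_l(t_j)|^{\leftarrow}$ with $j\le k$. The hypotheses of Lemma 5 thus follow from the load bound in Step 3.

Lemma 5 continues each $e_l$ to a trajectory $\phi_l$ on $[0,\infty)$. On every interval, the original parts contribute at most $1$ to $\sum_lg_k(\phi_l)$, and the continuations contribute at most $10^{4n}-1$. With $\lambda\triangleq\frac1210^{-4n}$, it follows that $\sum_lc_l\lambda\phi_l\in\frac12\mathcal E$ whenever all $|c_l|\le1$.

**Step 5: the bound up to time $T$.** Use the dither $\sum_lU_l\lambda\phi_l$. Given $t\le T$, choose $k$ as in Step 1. The load bound gives
$$\sum_{l\in J_k}\|\lambda v_l\|_\Theta\le\tfrac12,\qquad\sum_{l\in J_k}\lambda\|Av_l-H\phi_l\|_t\le\tfrac12.$$
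Together with Step 4, this shows that $P\triangleq\sum_{l\in J_k}[-\lambda v_l,\lambda v_l]$ lies in $D_t$. By (8), (F2) and Step 1,
$$|P|\ge10^{-4m(m+2n)}\,4^{-m}\,|D_t|.$$
Lemma 2 gives (7) for all $t\le T$, since $3\cdot8^m\cdot10^{4m(m+2n)}\le\exp(C)$.

**Step 6: infinite horizon.** Let $T\to\infty$. The laws of the dithers have a weakly convergent subsequence on the compact metrizable set $\frac12\mathcal E$. For fixed $t$, $\hat\theta$ and $B$, the probability in (7), conditioned on $e^\circ$, is continuous in $e^\circ$ by Section 2.1. The limit law therefore satisfies (7) for all $t$. ∎

Let $\pi_t$ be the posterior density of $\theta^*$, which exists by Girsanov's theorem. Measure its concentration at the true intent and at its peak by
$$L_t\triangleq\log\big(|\Theta|\,\pi_t(\theta^*)\big),\qquad\bar L_t\triangleq\log\big(|\Theta|\,\|\pi_t\|_\infty\big).$$
Then $L_t\le\bar L_t$ almost surely.

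**Corollary 1 (Leakage and barrier).** Under the hypotheses of Theorem 1, put $C'\triangleq C+\log\kappa$. For all $t$ and all $\delta\in(0,1)$, the controller of Theorem 1(a) satisfies
$$I(\theta^*;Y^t)\le\Lambda(t)+C',\qquad\mathbb P\Big[\sup_{s\le t}\bar L_s>\Lambda(t)+C'+\log\tfrac1\delta\Big]\le\delta.$$
Every admissible controller satisfies
$$I(\theta^*;Y^t)\ge\Lambda(t)-C',\qquad\mathbb P\Big[L_t\le\Lambda(t)-C'-2\log\tfrac1\delta\Big]\le\delta.$$

*Proof.* Note that $I(\theta^*;Y^t)=\mathbb EL_t-\mathbb EL_0$ and $0\le\mathbb EL_0\le\log\kappa$.

Let $M_s^j$ be the largest average of $\pi_s$ over a dyadic cube of side $2^{-j}$. As a finite maximum of martingales, $M^j$ is a submartingale. Applying (7) to the center of the heaviest cube gives $\mathbb EM_t^j\le\exp(C')/|D_t|$. As $j\to\infty$, $M_s^j$ increases to $\|\pi_s\|_\infty$. The upper bounds follow from the inequalities of Jensen and Doob.

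For the lower bounds, use the probability density
$$q(\theta)\triangleq\frac{\exp(-\|\theta-\hat\theta_t\|_{D_t}/m)}{m!\,m^m|D_t|}.$$
Since $\mathbb E[q(\theta^*)/\pi_t(\theta^*)]\le1$, the Cauchy–Schwarz inequality and Theorem 1(b) give
$$\big(\mathbb E\,\pi_t(\theta^*)^{-1/2}\big)^2\le\mathbb E[1/q(\theta^*)]\le9\,m!\,m^m|D_t|\le\exp(C)|D_t|.$$
Thus $\mathbb E\exp(-L_t/2)\le\exp((C-\Lambda(t))/2)$. The inequalities of Jensen and Markov finish the proof. ∎

**Remark 1.** The bound (7) covers every particle filter. The barrier in [1] is built from sums $S=\sum_j\omega_j\gamma(\theta_j-\theta^*)$ with Gaussian kernels $\gamma$. For a kernel in the coordinates $\theta$, sample a particle by weight and apply (7) to the superlevel sets of $\gamma$. This gives $\mathbb ES\le\exp(C')|D_t|^{-1}\int_{D_t}\gamma$ at every time, whatever the resampling rule.

## 5. Discussion: Joint Feasibility

By Corollary 1, tracking and a threshold on belief concentration are jointly feasible up to time $t$ when the threshold exceeds $\Lambda(t)$ by a margin. They are jointly infeasible when it falls below $\Lambda(t)$ by a margin. The margins depend only on $m,n,\kappa$ and the confidence level.

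### 5.1 Permissible Envelopes

Consider the fully actuated agent $\dot x\in u+\bar d\,\mathbb B$ of [1], with $H=I$ and the constraint $|e(t)|\le\varrho(t)$. The reference remains affine in the intent, and the disturbance is independent as in Assumption 2.

**Sampled time.** The input is piecewise constant and the envelope is imposed at the sampling times. Assume $\varrho\ge2\bar d\Delta t$. The envelope already implies $|\tilde u(t)|\le(\varrho(t)+\varrho(t+\Delta t))/\Delta t$, so this bound may be included in $\mathcal K(t)$. Deadbeat feedback gives $|e|\le\bar d\Delta t\le\varrho/2$, which verifies Assumption 2.

**Continuous time.** Assume that $A$ and $\varrho>0$ are locally Lipschitz, and add the constraint
$$|\tilde u|\le\max_{v\in\Theta}|\dot Av|+|\dot\varrho|+4\bar d.$$
By comparison, the feedback $-(2\bar d+|\dot\varrho|)\,e/\varrho$ keeps $|e|\le\varrho/2$. It then keeps $|\tilde u|\le2\bar d+|\dot\varrho|/2$, which verifies Assumption 2.

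In both cases $A(0)=0$, and the pointwise projection of $Av$ onto $\varrho\mathbb B$ belongs to $\mathcal E$ for every $v\in\Theta$. It is the best mask, so
$$D_t=\Big\{v\in\Theta:\ \int_{(0,t]}\big(|A(s)v|-\varrho(s)\big)_+^2\,d\nu(s)\le1\Big\}.\tag{9}$$
Dropping the added input bound leaves (9) and the proof of Lemma 1 unchanged. The lower bounds therefore hold for unrestricted inputs as well.

**Corollary 2.** Consider either of these two settings.

(a) Some admissible controller has $\sup_tI(\theta^*;Y^t)<\infty$ if and only if
$$\int_0^\infty\big(\varepsilon\|A(t)\|-\varrho(t)\big)_+^2\,d\nu(t)<\infty\quad\text{for some }\varepsilon>0,\tag{10}$$
where $\|A(t)\|$ is the operator norm. If (10) fails, one estimator learns a nonzero linear function of $\theta^*$ consistently under every admissible controller.

(b) Let $A(t)=a(t)I_n$ and let $\Theta$ be a ball. Suppose that $\varrho>0$, and that $a(t)\asymp t^\beta$ and $\varrho(t)\asymp t^\alpha$ as $t\to\infty$, with $\beta\ge0$. Then the optimal leakage is
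$$n\min\{\beta+\tfrac12,\ (\beta-\alpha)_+\}\log t+O(1),$$
and one dither controller attains it.

*Proof.* (a) By Corollary 1, bounded leakage is possible exactly when $D_\infty\triangleq\bigcap_tD_t$ has interior. If (10) holds, the inequality $(cr-\varrho)_+\le c(r-\varrho)_+$ for $0<c\le1$ puts a small ball inside $D_\infty$.

Conversely, let $A_i$ be the columns of $A$. If $\varepsilon\mathbb B\subseteq D_\infty$, each $(\varepsilon|A_i|-\varrho)_+^2$ is integrable. Convexity and $\|A\|\le\sum_i|A_i|$ then give (10) with $\varepsilon/m$.

If $D_\infty$ has no interior, it lies in the kernel of some $f\ne0$. By compactness $\max_{D_t}|f|\to0$, and Theorem 1(b) gives $f(\hat\theta_t)\to f(\theta^*)$ in probability.

(b) The body $D_t$ is a ball of some radius $\varepsilon(t)$. By (9), a radius not exceeding that of $\Theta$ is feasible if it is at most $\inf_{s\le t}\varrho(s)/|a(s)|$, or at most $1/\|a\|_t$. Restricting the integral to $[t/2,t]$ gives
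$$\varepsilon(t)\le\frac{\sup_{[t/2,t]}\varrho+\nu([t/2,t])^{-1/2}}{\inf_{[t/2,t]}|a|}.$$
Hence $\varepsilon(t)\asymp\min\{1,\ t^{\alpha-\beta}+t^{-\beta-1/2}\}$, and Corollary 1 applies. ∎

**Remark 2.** The straight-line reference of [1], from a start $x_0$ to a goal $x^*$ with arrival time $t^*$, depends on the intent only through the velocity $\theta=(x^*-x_0)/t^*$. This is the case $\beta=1$. Under any bounded envelope, the adversary learns this velocity with error $O(1/t)$. It learns the goal itself if $t^*$ is known. Exponential regulation at a known rate is the case $\beta=0$, where a constant envelope does permit bounded leakage.

If the envelope depends on the intent, with $\varrho\le\varrho_\theta\le c\varrho$, apply the upper bounds to $\varrho$ and the lower bounds to $c\varrho$. By (9), the gap grows by at most $m\log c$.

### 5.2 Nonlinear References and the Value of Belief Feedback

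Now let the intent, its prior and the references be arbitrary. Take the sampled fully actuated agent with $\bar d=0$, $\sigma=1$ and $K$ samples. At sample $k$, the agent chooses a position $x_k$ in the ball
$$B_k(\theta^*)\triangleq x_{\theta^*}(t_k)+\varrho_{\theta^*}(t_k)\mathbb B,$$
whose center and radius are assumed square integrable.

Let $I_{\rm fb}$ be the infimum of $I(\theta^*;y_1,\dots,y_K)$ over all admissible controllers. Let $I_{\rm ol}$ be the infimum over those that do not use the adversary's measurements.

**Theorem 2.** In this setting, the following hold.

(a) $I_{\rm fb}\le I_{\rm ol}\le2I_{\rm fb}$. No constant smaller than $2$ is valid in all dimensions.

(b) Suppose the envelope does not depend on the intent. With $\theta,\theta'$ drawn independently from the prior, put
$$\Phi(c)\triangleq-\mathbb E_\theta\log\mathbb E_{\theta'}\exp\Big(-\tfrac12\sum_k\big(c|x_\theta(t_k)-x_{\theta'}(t_k)|-\varrho(t_k)\big)_+^2\Big).$$
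Then $\Phi(\frac12)\le I_{\rm fb}\le I_{\rm ol}\le\Phi(1)$. For affine references and a uniform prior on a convex body in $\mathbb R^m$, the two ends differ by at most $m\log2$.

*Proof.* Suppose the agent draws a decoy path $z=(z_k)$ from a law depending on $\theta^*$, and takes $x_k$ to be the projection of $z_k$ onto $B_k(\theta^*)$. This is the interpolating controller of [1], with the decoy in place of the Chebyshev center. Comparing the law of $y$ with the standard normal law centered at $z$ gives
$$I_{\rm ol}\le I(\theta^*;z)+I(\theta^*;y\mid z)\le I(\theta^*;z)+\tfrac12\,\mathbb E\sum_k\operatorname{dist}(z_k,B_k(\theta^*))^2.\tag{11}$$

(a) Take any feedback controller, with leakage $I$. Represent its samples as the unit increments of $d\tilde y=x_{\lceil s\rceil}ds+dw$. The added Brownian bridges are independent of everything else, so $I(\theta^*;\tilde y)=I$. Put
$$z_k\triangleq\int_{k-1}^k\mathbb E[x_k\mid\tilde y^s]\,ds,\qquad\bar x_k\triangleq\int_{k-1}^k\mathbb E[x_k\mid\theta^*,\tilde y^s]\,ds.$$
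Data processing gives $I(\theta^*;z)\le I$. By convexity $\bar x_k\in B_k(\theta^*)$, and (F3) with Jensen's inequality gives $\frac12\mathbb E\sum_k|\bar x_k-z_k|^2\le I$. The agent can generate $z$ by simulating the feedback loop with its own noise. Thus (11) gives $I_{\rm ol}\le2I$.

For sharpness, let $\theta^*\sim\mathcal N(0,I_n)$ and $K=2$. For $a,b>0$, put $r\triangleq(1+a^2)^{-1/2}$ and
$$B_1(\theta)\triangleq\{a\theta\},\qquad B_2(\theta)\triangleq b\theta+br\sqrt n\,\mathbb B.$$
With feedback, let $x_2$ be the projection of $b\,\mathbb E[\theta^*\mid y_1]$. The error $\theta^*-\mathbb E[\theta^*\mid y_1]$ has the law of $r\xi$, with $\xi$ standard normal. Since $\mathbb E(|\xi|-\sqrt n)^2\le2$,
$$I_{\rm fb}\le\tfrac n2\log(1+a^2)+b^2.$$

Without feedback, $\xi_1$ is independent of $(\theta^*,y_2)$. The estimator $y_2/b$ shows that $\mathsf N\triangleq\mathsf N(\theta^*\mid y_2)\le(r+1/b)^2$. By (F5),
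$$I(\theta^*;y_2)+I(\theta^*;y_1\mid y_2)\ge\tfrac n2\log\tfrac1{\mathsf N}+\tfrac n2\log(1+a^2\mathsf N)\ge\tfrac n2\log\big((r+1/b)^{-2}+a^2\big).$$
Let $n\to\infty$ and then $b\to\infty$. The resulting lower bound on $I_{\rm ol}/I_{\rm fb}$ is $\log(1+2a^2)/\log(1+a^2)$, which tends to $2$ as $a\to0$.

(b) For the upper bound, draw $\theta'$ from the prior tilted by the exponential in $\Phi(1)$, and use $z=x_{\theta'}$. Bound $I(\theta^*;z)$ by the mean divergence of the tilted law from the prior. The right side of (11) is then at most $\Phi(1)$.

For the lower bound, fix $\theta$ and $\theta'$. Let $\Delta_k$ be the distance between $B_k(\theta)$ and $B_k(\theta')$, and let $o_k$ be the midpoint of their centers. Let $n_k$ be a unit vector pointing from the second center toward the first. Put
$$\varphi(y)\triangleq\tfrac12\sum_k\Delta_k\,n_k\cdot(y_k-o_k).$$
Under intent $\theta$, every admissible controller has $\varphi\ge\frac14\sum_k\Delta_k^2+\frac12\sum_k\Delta_k\,n_k\cdot\xi_k$. Hence $\int\exp(-\varphi)p_\theta\le\exp(-\frac18\sum_k\Delta_k^2)$, and the same bound holds for $\int\exp(\varphi)p_{\theta'}$. By Cauchy–Schwarz it also bounds $\int\sqrt{p_\theta p_{\theta'}}$. Now (F4) gives $I_{\rm fb}\ge\Phi(\frac12)$.

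In the affine case, substitute $\theta''=(\theta+\theta')/2$ in $\Phi(\frac12)$. Given $\theta$, its density is at most $2^m$ times the prior density. Therefore $\Phi(\frac12)\ge\Phi(1)-m\log2$. ∎

## 6. Conclusion

For linear agents with affine references, under Assumptions 1 and 2, the body $D_t$ determines the trade-off between tracking and obfuscation. An affine estimator confines the intent to a multiple of $D_t$ against every controller. One dither, independent of the intent and the belief, preserves comparable uncertainty at all times against every estimator.

These results have limits. The constant $C$ is too large for numerical certificates, although Theorem 2(b) gives a bracket of one bit per parameter in its narrower setting. The dither is designed with advance knowledge of the constraints, and its infinite-horizon version is obtained by compactness. The infeasibility statements use the estimator of Lemma 1 and do not assert that the particle filter of [2] converges. The best dependence of $C$ on dimension remains open, as does the extension to nonlinear dynamics.
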